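# Exact Rates and Wasserstein Limits for Stochastic Approximation with Singular Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the limiting covariance of a stochastic approximation method is singular, the central limit theorem reports a point mass in some directions. It then identifies neither the rate nor the law of the error. We determine both for smooth nonlinear recursions driven by a finite Markov chain, with no nondegeneracy condition on the noise. Each smooth function of the last iterate has an order $r$, computed by linear algebra from Taylor coefficients. Below a threshold that is infinite for step sizes $k^{-a}$ with $a<1$, its fluctuations have exact size $\gamma_n^{r/2}$. The rescaled error converges at a polynomial rate, in every Wasserstein-$p$ distance, to a finite mixture of Wiener chaos laws. The Polyak–Ruppert average behaves as a Gaussian plus two independent terms of this kind. Applications include random reshuffling and a temporal-difference problem in which the last iterate has a non-Gaussian limit and is polynomially more accurate than the average.

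## 1 Introduction

Consider the stochastic approximation (SA) recursion
$$x_{k+1}=x_k-\gamma_kF(x_k,\xi_k,\gamma_k),\qquad k\ge1,\tag{1}$$
where $\{\xi_k\}$ is a Markov chain and the mean field has a stable root $x^*\in\mathbb R^d$. Usually $F$ does not depend on its last argument. Allowing this dependence lets one step represent a pass over a data set. The outputs are the last iterate $x_n$ and the Polyak–Ruppert (PR) average
$$\bar x_n=\frac1{n-\bar n_0}\sum_{k=\bar n_0+1}^nx_k,\qquad \bar n_0=\lfloor n/2\rfloor .$$

By the central limit theorem (CLT), $\gamma_n^{-1/2}(x_n-x^*)$ and $\sqrt{n-\bar n_0}\,(\bar x_n-x^*)$ have Gaussian limits under standard conditions [3, 14]. Denote their covariances by $\Sigma$ and $\bar\Sigma$. Kong and Srikant [12] bound the Wasserstein distances to these limits, assuming that $\Sigma$ and $\bar\Sigma$ are positive definite. In each of their applications, they assume the same of the long-run noise covariance $\Gamma$.

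This assumption excludes common situations. A chain with $N$ states has $\operatorname{rank}\Gamma\le N-1$. In tabular temporal-difference (TD) learning, one state with a deterministic reward and successor makes $\Gamma$ singular. Sampling without replacement gives $\Gamma=0$. We ask: *what are the rate and the limit law in the directions where the Gaussian limit vanishes?*

### 1.1 Last Iterate

If $\Sigma\theta=0$, the CLT says only that $\theta^\top(x_n-x^*)=o_P(\sqrt{\gamma_n})$. The next term may come from curvature, multiplicative noise, discretization, or the memory of the chain. These contributions can also vanish, so no expansion of fixed length answers the question.

**Contributions:** We assign an order $r$ to every smooth function $\psi$. Suppose $r$ is below the threshold $r_\star$ at which the initial condition can become visible. Theorem 1 gives deterministic $b_n$, an exponent $\delta>0$, and a *nonconstant* variable $Z$ such that
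$$\mathcal W_p\Big(\mathrm{Law}\big(\gamma_n^{-r/2}(\psi(x_n)-b_n)\big),\mathrm{Law}(Z)\Big)=O(\gamma_n^\delta),\qquad 1\le p<\infty .$$
The classical CLT is the case $r=1$. For $\gamma_k=\gamma_1/k$, the order is an integer, and we characterize the possible limits. The limit is never Gaussian when $r$ is even.

The main difficulty is to prove that $Z$ is nonconstant. Markov noise can telescope, and this can happen anew at every order of an expansion. We remove all such cancellations with one state-dependent change of coordinates.

### 1.2 Polyak–Ruppert Average

Theorem 2 splits the fluctuation of the average into three asymptotically independent parts. The interior of the averaging window contributes a Gaussian, and each endpoint contributes a variable of the kind above. When $\theta^\top\bar\Sigma\theta=0$, the endpoints can dominate. The rate then depends on the step size, and the limit can be non-Gaussian.

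### 1.3 Applications

| Setting | Fluctuation of the last iterate | Limit law |
|---|---|---|
| Linear SA with independent noise, $j$th layer (Corollary 1) | $\gamma_n^{j/2}$ | $j$th Wiener chaos |
| TD learning, difference of two tied states (Corollary 2) | $\gamma_n$ | Gaussian scale mixture |
| Random reshuffling (Corollary 3) | $\gamma_n^{3/2}$ | Gaussian, driven by Lie brackets |

### 1.4 Related Work

The closest results are those of Kong and Srikant [12] and of Zhang and Xie [16], who obtain sharp Wasserstein rates when $\Gamma\succ0$. Other refinements of the Gaussian limit include Wasserstein-1 bounds [8], local limit theorems [11], and Edgeworth expansions [4]. These work at the CLT scale. We know of no earlier general description of the limits at smaller scales.

Several ingredients have precedents. Multiple Wiener integrals appear as limits of degenerate symmetric statistics [5, 15], and graded scalings appear in the CLT on nilpotent groups [2]. Our order adapts the nonholonomic order of sub-Riemannian geometry [1]. Passing to monomials is Carleman linearization, and our change of coordinates adapts the normalization of a cocycle along paths to a base point. The Poisson correction, the $L_p$ recursion, and blockwise Gaussian coupling are used in [12] and its first version.

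**Organization:** Section 2 states the assumptions, Section 3 the general results, and Section 4 the applications. Proofs are in the appendices.

## 2 Formulation

We shift coordinates so that $x^*=0$.

**Assumption 1.** $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$. For the last iterate $a\in(0,1]$, and for the PR average $a\in(0,1)$.

Put $\bar\gamma=1/(2\gamma_1)$ if $a=1$ and $\bar\gamma=0$ otherwise. Let $t_k=\sum_{i<k}\gamma_i$.

**Notation.** For random variables, $X_k=O(w_k)$ means $\|X_k\|_{L_p}\le C_pw_k$ for every finite $p$ and all large $k$. A function is *smooth* if it is $C^\infty$ and every derivative grows at most polynomially in $x$. We write $\mathcal W_p(X,Y)$ for the Wasserstein-$p$ distance between the laws of $X$ and $Y$.

### 2.1 Noise Model

**Assumption 2.** With respect to $\mathcal H_k=\sigma(x_1,\xi_0,\dots,\xi_k)$, the sequence $\{\xi_k\}$ is an irreducible aperiodic Markov chain on a finite set $\mathcal S$, with kernel $P$ and stationary law $\pi$.

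An *edge* is a pair $e=(s,s')$ with $P(s,s')>0$. Put $\pi_e=\pi(s)P(s,s')$ and $e_k=(\xi_{k-1},\xi_k)$. Let $h^e$ be the centered solution of $(h^e-Ph^e)(s)=\mathbb P(e_1=e\mid\xi_0=s)-\pi_e$. Then
$$m_k^e=\mathbf 1\{e_k=e\}-\pi_e+h^e(\xi_k)-h^e(\xi_{k-1})\tag{2}$$
is a bounded martingale difference. Denote the stationary covariance of the vector $m_k=(m_k^e)_e$ by $\Omega$.

### 2.2 Stability and System Properties

**Assumption 3.** For each $s$, $F(\cdot,s,\cdot)$ is smooth on $\mathbb R^d\times[0,\gamma_1]$. The mean field $\bar F(x)=\sum_s\pi(s)F(x,s,0)$ vanishes at $0$. The smallest real part $\mu$ of an eigenvalue of $H=\nabla\bar F(0)$ satisfies $\mu>\bar\gamma$.

Define $r_\star=\mu/\bar\gamma$. Thus $r_\star=2\gamma_1\mu$ if $a=1$, and $r_\star=\infty$ if $a<1$. With $\Gamma$ the long-run covariance of $F(0,\xi_k,0)$, the CLT covariances are given by
$$(H-\bar\gamma I)\Sigma+\Sigma(H-\bar\gamma I)^\top=\Gamma,\qquad\bar\Sigma=H^{-1}\Gamma H^{-\top}.$$
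We assume nothing about their ranks.

### 2.3 Uniform Moment Bounds

**Assumption 4.** $x_k=O(\sqrt{\gamma_k})$.

This is the moment condition of [12], taken at every finite order. The following criterion covers all our examples. In particular, it covers every linear recursion with $\mu>\bar\gamma$.

**Proposition 1.** Suppose Assumptions 1 and 2 hold, $x_1$ has all moments, $F(\cdot,s,0)$ is Lipschitz, and $|F(x,s,\gamma)-F(x,s,0)|\le C\gamma(1+|x|)$. If $\langle x,\bar F(x)\rangle\ge\mu'|x|^2$ for some inner product and some $\mu'>\bar\gamma$, then Assumption 4 holds.

Assumptions 1–4 are in force from now on. In all examples, $x_1$ has all moments.

## 3 Main Results

### 3.1 Error Decomposition and the Order of a Function

Let $\alpha=1/a-1$ and $\Lambda=\{i+j\alpha:i,j\in\mathbb N_0\}$. Let $\mathcal R$ be the ring of formal series in the monomials $x^\nu\gamma^\lambda$, $\lambda\in\Lambda$. Give this monomial degree $|\nu|+2\lambda$. Only finitely many monomials have degree below any bound. Write $\deg f$ for the least degree present in $f$, and put $\mathfrak m_r=\{f:\deg f\ge r\}$. Let $\mathcal R_0$ consist of the series in $\gamma$ alone.

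We identify smooth functions with their Taylor series. A step of (1) acts on $\mathcal R$ by
$$\mathsf T_sf=f\big(x-\gamma F(x,s,\gamma),\gamma^+\big),\qquad\gamma^+=\gamma\big(1+(\gamma/\gamma_1)^{1+\alpha}\big)^{-a}.$$
The operator $\mathsf T_s-I$ maps $\mathfrak m_r$ into $\gamma\mathfrak m_{r-1}\subset\mathfrak m_{r+1}$, so $\mathsf T_s$ is invertible.

These coordinates can display noise that does not accumulate. For example, let $x_{k+1}=x_k-\gamma_k(x_k+S_{k+1}-S_k)$, with independent fair signs $S_k$ and $a<1$. The noise telescopes, and $x_n=-\gamma_nS_n+O(\gamma_n^{3/2})$.

We therefore change coordinates by running the recursion forward to a fixed state $o$. By aperiodicity, there are paths $p_s=(s,s_1,\dots,s_\ell=o)$ of a common length $\ell$, one for each $s\in\mathcal S$. Define
$$\mathsf T_{p_s}=\mathsf T_{s_1}\cdots\mathsf T_{s_\ell},\qquad\mathsf G_s=\mathsf T_{p_s}\mathsf T_{p_o}^{-1},\qquad\mathsf U_{(s,s')}=\mathsf G_s^{-1}\mathsf T_{s'}\mathsf G_{s'} .$$
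Each $\mathsf G_s$ fixes the elements of $\mathcal R_0$, and $\mathsf G_o=I$. For independent observations we take $\ell=1$, so that every $\mathsf G_s=I$. The purpose of the construction is the identity
$$\prod_{e\in p_s}\mathsf U_e=\mathsf T_{p_o}\qquad\text{for every }s,\tag{3}$$
where the product follows the order of the path.

Split each step into drift and noise:
$$\mathsf U_e=I+\gamma(\mathsf L+\mathsf N_e),\qquad\sum_e\pi_e\mathsf N_e=0 .$$
For $f\in\mathcal R$, let $f[k]$ be the value of $\mathsf G_{\xi_{k-1}}f$ at $(x_k,\gamma_k)$, after deleting the terms of degree at least $D$. Taylor's theorem and Assumption 4 give
$$f[k+1]=f[k]+\gamma_k(\mathsf Lf)[k]+\gamma_k(\mathsf N_{e_k}f)[k]+O(\gamma_k^{D/2}).\tag{4}$$
In each argument we fix $D$ so large that truncation errors are absorbed by the stated remainders.

**Lemma 1.** We have $\mathsf L\mathfrak m_r\subset\mathfrak m_r$, $\mathsf N_e\mathfrak m_r\subset\mathfrak m_{r-1}$, and $\mathsf N_e\mathcal R_0=0$. For finite $\rho\le r_\star$, the image of $\mathcal R_0$ in $\mathcal R/\mathfrak m_\rho$ has a unique $\mathsf L$-invariant complement. On this complement, the eigenvalues of $\mathsf L$ have real part at most $-\mu$. The projections along these complements define a map $\mathsf E:\mathcal R\to\mathcal R_0$, whose values contain only degrees below $r_\star$. Modulo $\mathfrak m_{r_\star}$,
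$$\mathsf E\mathsf L=\mathsf L\mathsf E,\qquad\mathsf E(cf)=c\,\mathsf Ef\quad(c\in\mathcal R_0).$$

For a word $\mathsf M$ in the operators $\mathsf L$ and $\mathsf N_e$, possibly empty, let $q(\mathsf M)$ count its noise factors. The *order* of $f$ is
$$\operatorname{ord}f=r_\star\wedge\inf_{\mathsf M}\big\{q(\mathsf M)+\deg\mathsf E\mathsf Mf\big\}.$$
Thus the drift is free, a noise operator costs one, and a factor $\gamma$ costs two. Orders below $r_\star$ lie in the locally finite set $\mathbb N_0+2\Lambda$.

For $r<r_\star$, put $\mathcal F_r=\{f:\operatorname{ord}f\ge r\}$. Then $\mathcal F_r=\mathcal R$ for $r\le0$, and
$$f\in\mathcal F_r\iff\mathsf Ef\in\mathfrak m_r\ \text{ and }\ \mathsf N_e\mathsf L^if\in\mathcal F_{r-1}\text{ for all }e\text{ and all }i\ge0.\tag{5}$$
This is an iterated Kalman rank test in the finite-dimensional space $\mathcal R/\mathfrak m_r$.

**Lemma 2.** Let $r<r_\star$.

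1. $\mathfrak m_r\subset\mathcal F_r$, $\mathsf L\mathcal F_r\subset\mathcal F_r$, $\mathsf N_e\mathcal F_r\subset\mathcal F_{r-1}$, and $c\,\mathcal F_{r-\deg c}\subset\mathcal F_r$ for $c\in\mathcal R_0$.
2. Let $\mathbf f$ be a vector of series with $\mathsf N_e\mathbf f\in\mathcal F_{r-1}$ for all $e$ and $\mathsf L\mathbf f+A\mathbf f\in\mathcal F_r$. If the eigenvalues of the matrix $A$ have real part at least $\mu$, then $\mathbf f\in\mathcal F_r$.
3. If $f\in\mathcal F_r$, then $f[k]=O(\gamma_k^{r/2})$.

### 3.2 Chaos Limits and Approximation Error

For $r<r_\star$, let $\mathcal F_{r+}=\{f:\operatorname{ord}f>r\}$ and $\mathcal V_r=\mathcal F_r/\mathcal F_{r+}$. The space $\mathcal V_r$ is finite-dimensional, and it is zero for $r<0$. The operator $\mathsf L$ acts on it, and $\mathsf N_e$ maps it to $\mathcal V_{r-1}$. The memory of the chain enters through
$$\mathsf C=\sum_{e'=(s,s')}\pi_{e'}\sum_eh^e(s')\,\mathsf N_{e'}\mathsf N_e:\ \mathcal V_r\to\mathcal V_{r-2}.$$
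For independent observations, $\sum_eh^e(s)\mathsf N_e=0$, so $\mathsf C=0$.

Let $B$ be a two-sided Brownian motion with covariance $\Omega$. We define stationary processes $Z_t^r(f)$, linear in $f\in\mathcal V_r$, that solve
$$dZ^r_t(f)=\big[Z_t^r((\mathsf L+r\bar\gamma)f)+Z^{r-2}_t(\mathsf Cf)\big]dt+\sum_eZ_t^{r-1}(\mathsf N_ef)\,dB^e_t .\tag{6}$$
The range of $\mathsf E$ on $\mathcal V_r$ is spanned by $\gamma^{r/2}$ if $r/2\in\Lambda$, and is zero otherwise. Set $Z^r_t(\gamma^{r/2})=1$. On the kernel of $\mathsf E$, the semigroup $\mathsf S_u=e^{u(\mathsf L+r\bar\gamma)}$ decays exponentially, because $r\bar\gamma<\mu$. There we set, recursively,
$$Z_t^r(f)=\sum_e\int_{-\infty}^tZ_u^{r-1}(\mathsf N_e\mathsf S_{t-u}f)\,dB_u^e+\int_{-\infty}^tZ_u^{r-2}(\mathsf C\mathsf S_{t-u}f)\,du .\tag{7}$$
By induction, $Z^r_t(f)$ lies in the sum of the Wiener chaoses of order at most $r$. If $a=1$, only the orders $r,r-2,\dots$ occur.

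**Lemma 3.** For each $p\ge2$, the chain and $B$ can be coupled so that the following holds. For every $r<r_\star$ there is $\delta>0$, independent of $p$, such that
$$\big\|\gamma_k^{-r/2}f[k]-Z^r_{t_k}(f)\big\|_{L_p}=O(\gamma_k^\delta),\qquad f\in\mathcal F_r .$$
If $a=1$, $r$ is an integer, and $r+\frac12<r_\star$, one may take $\delta=\frac14$.

**Lemma 4 (Nondegeneracy).** For every $r<r_\star$, the map $f\mapsto Z_0^r(f)$ is injective on $\mathcal V_r$.

Together, these lemmas show that $\|f[k]\|_{L_p}\asymp\gamma_k^{r/2}$ whenever $\operatorname{ord}f=r<r_\star$. Only Lemma 4 uses (3). Lemmas 1–3 remain true if every $\mathsf G_s$ is replaced by $I$.

### 3.3 Wasserstein-$p$ Bounds for the Last Iterate

Let $\psi(\cdot,s)$ be smooth and real-valued for each $s$. Define
$$b=\mathsf E\psi(\cdot,o),\qquad f_s=\mathsf G_s^{-1}\psi(\cdot,s)-b,\qquad r=\min_s\operatorname{ord}f_s .$$

**Theorem 1.** Let $\psi_n=\psi(x_n,\xi_{n-1})$.

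1. Suppose $r<r_\star$. Let $b_n$ be the sum of the terms of $b$ of degree at most $r$, evaluated at $\gamma_n$. Let $Z=Z_0^r(f_{\xi_\infty})$, where $\xi_\infty\sim\pi$ is independent of $B$. Then $Z$ is not almost surely constant. For every finite $p\ge1$, with $\delta$ as in Lemma 3,
$$\mathcal W_p\big(\gamma_n^{-r/2}(\psi_n-b_n),Z\big)=O(\gamma_n^\delta).$$
2. If $r=r_\star$, then $\psi_n-\mathbb E\psi_n=O(\gamma_n^{\rho/2})$ for every $\rho<r_\star$.

In part 1, the standard deviation of $\psi_n$ has exact order $\gamma_n^{r/2}$. Hence $r$ does not depend on the chosen paths. For $\psi=\theta^\top x$, we have $r=1$ exactly when $\theta^\top\Sigma\theta>0$. For $a<1$, the theorem gives the rate and limit of every smooth function whose fluctuations are not smaller than all powers of $n$.

To describe the limits for $a=1$, define a *cascade of depth $r$* as the stationary solution of
$$dZ^{(j)}=\big(-A_jZ^{(j)}+C_jZ^{(j-2)}\big)dt+\sum_iN_{ji}Z^{(j-1)}d\beta^i,\qquad1\le j\le r.\tag{8}$$
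Here $Z^{(0)}=1$, $Z^{(-1)}=0$, and the $\beta^i$ are finitely many independent standard Brownian motions. The coefficients are constant matrices, and the eigenvalues of each $A_j$ have positive real part.

**Proposition 2.** Let $a=1$.

1. Every limit in Theorem 1 has the form $\theta_S^\top Z_0^{(r)}$, for a cascade of depth $r$ and an independent finite-valued index $S$. Conversely, each such law is the limit of $\gamma_n^{-r/2}\psi_n$ for some recursion satisfying Assumptions 1–4.
2. If $r$ is even, the limit in Theorem 1 is not Gaussian.
3. Every integer order $r\ge2$ occurs for a coordinate of a two-dimensional recursion.

The threshold $r_\star$ cannot be removed. If $x_{k+1}=(1-\mu\gamma_k)x_k$ and $\gamma_1\mu\notin\mathbb N$, then $\gamma_n^{-r_\star/2}x_n$ converges to a nonzero multiple of $x_1$, whatever its law.

### 3.4 Wasserstein-$p$ Limits for the Polyak–Ruppert Average

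Let $a<1$, let $\psi(x)$ be smooth, and put $\Psi_n=\sum_{k=\bar n_0+1}^n\psi(x_k)$. The choice $\psi=\theta^\top x$ gives $\Psi_n=(n-\bar n_0)\theta^\top\bar x_n$. For a family $g=(g_s)$ in $\gamma^{-1}\mathcal R$, write $(\mathsf Kg)_s=\sum_{s'}P(s,s')\mathsf T_{s'}g_{s'}$.

**Lemma 5.** There are $c\in\mathcal R_0$ and $g_s\in\gamma^{-1}\mathcal R$ such that
$$\psi=c+g_s-(\mathsf Kg)_s,\qquad\mathsf E(\gamma g_o)=0,\qquad\Delta_{(s,s')}:=\mathsf T_{s'}g_{s'}-(\mathsf Kg)_s\in\mathcal R .$$

For any such solution, define
$$r_1=\min_s\operatorname{ord}(\mathsf G_s^{-1}\gamma g_s)-2,\qquad r_2=\min_{e=(s,s')}\operatorname{ord}(\mathsf G_s^{-1}\Delta_e).$$
The endpoint scale is $\sigma_n=\gamma_n^{r_1/2}$. The interior scale is $\sigma_n'=\sqrt n\,\gamma_n^{r_2/2}$, read as $0$ if $r_2=\infty$.

**Theorem 2.** If $r_1=\infty$, then $\Psi_n-\mathbb E\Psi_n=O(n^{-M})$ for every $M$. Otherwise, there are deterministic $c_n$ and $v>0$ such that, for every finite $p\ge1$,
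$$\mathcal W_p\Big(\Psi_n-c_n,\ \sigma_n\big(2^{ar_1/2}Z'-Z\big)+\sigma_n'vz\Big)=o(\sigma_n+\sigma_n').$$
Here $Z$, $Z'$, and $z$ are independent, and $z$ is standard Gaussian. Both $Z$ and $Z'$ have the nonconstant law of $Z_0^{r_1+2}(\mathsf G_{\xi_\infty}^{-1}\gamma g_{\xi_\infty})$.

The first part of the next result covers every null direction of $\bar\Sigma$ when $\Sigma\succ0$.

**Proposition 3.**

1. Let $a\in(\frac12,1)$, $\theta^\top\bar\Sigma\theta=0$, and $\vartheta=H^{-\top}\theta$. If $\vartheta^\top\Sigma\vartheta>0$, then in every $\mathcal W_p$,
$$n\sqrt{\gamma_n}\,\theta^\top(\bar x_n-\mathbb E\bar x_n)\to\mathcal N\big(0,\,4(1+2^{-a})\vartheta^\top\Sigma\vartheta\big).$$
2. For some recursion in $\mathbb R^3$, a coordinate of $n(\bar x_n-\mathbb E\bar x_n)$ has a nonconstant, non-Gaussian limit.

## 4 Applications

### 4.1 Linear Stochastic Approximation with Independent Noise

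Let the observations be i.i.d. and $F(x,s,\gamma)=A_sx+b_s$, so that $H=\pi(A)$ and $\pi(b)=0$. Put $R_0=\{0\}$ and
$$R_j=\operatorname{span}\{H^ib_s,\ H^i(A_s-H)v:\ i\ge0,\ s\in\mathcal S,\ v\in R_{j-1}\}.$$
These subspaces increase and stabilize by $j=d$. The first is the range of $\Sigma$.

**Corollary 1.** Suppose $\theta\perp R_{j-1}$, $\theta\not\perp R_j$, and $j<r_\star$. Then $\gamma_n^{-j/2}\theta^\top x_n$ converges in every $\mathcal W_p$ to a nonzero element of the $j$th Wiener chaos. If $a<1$, then $\|\theta^\top\bar x_n\|_{L_2}\ge c\,\gamma_n^{j/2-1}/n$ for some $c>0$ and all large $n$.

For $j\ge3$, averaging with any $a<1$ is therefore polynomially less accurate than the last iterate with $a=1$ and large $\gamma_1$.

### 4.2 Temporal-Difference Learning with Markovian Noise

Consider a reward process on $\{0,1,2\}$ with discount $\beta\in(0,1)$. State $0$ pays $1$ and moves to a uniformly chosen state. States $1$ and $2$ pay nothing and return to $0$, so their values are equal.

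Run tabular TD(0) along one trajectory $\{S_k\}$, with $\xi_k=(S_k,S_{k+1})$. For the error vector $x$, put
$$u=x(1)-x(2),\qquad w=\beta x(0)-\tfrac12\big(x(1)+x(2)\big).$$
Let $Y_t=Z^1_t(w)$, a stationary Gaussian process.

**Corollary 2.** If $a=1$ and $\gamma_1\mu>\frac54$, then
$$\mathcal W_p\Big(\frac{u_n}{\gamma_n},\ \Big(\frac25\int_{-\infty}^0e^{2(1/5-1/\gamma_1)t}\,Y_t^2\,dt\Big)^{1/2}z\Big)=O(n^{-1/4}),$$
where $z$ is standard Gaussian and independent of $Y$. This limit is nonconstant and non-Gaussian. If $a\in(\frac12,1)$, the PR average satisfies $\|\bar u_n\|_{L_2}\asymp n^{-(1+a)/2}$.

Thus the last iterate estimates the difference of the two values at rate $n^{-1}$. Averaging with $a=3/4$ achieves only $n^{-7/8}$.

### 4.3 Random Reshuffling

Let $F_1,\dots,F_N$ be smooth Lipschitz fields whose mean satisfies the condition on $\bar F$ in Proposition 1. In epoch $k$, apply them in a fresh uniformly random order, each with step size $\gamma_k/N$. Let $x_k$ be the iterate at the start of the epoch.

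Put $g_i=F_i(0)$ and $H_i=\nabla F_i(0)$. The Lie bracket of $F_i$ and $F_j$ at the root is $\omega_{ij}=H_jg_i-H_ig_j$. Define
$$\bar v=-\frac1{2N^2}\sum_iH_ig_i,\qquad\Gamma_3=\frac1{12N^4}\Big(\sum_{i<j}\omega_{ij}\omega_{ij}^\top+N^2\sum_iHg_ig_i^\top H^\top\Big).$$

**Corollary 3.** If $a=1$ and $\gamma_1\mu>\frac74$, then
$$\mathcal W_p\Big(\gamma_n^{-3/2}\big(x_n-\gamma_n(H-2\bar\gamma I)^{-1}\bar v\big),\ \mathcal N(0,\Sigma_3)\Big)=O(n^{-1/4}),$$
where $(H-3\bar\gamma I)\Sigma_3+\Sigma_3(H-3\bar\gamma I)^\top=\Gamma_3$.

The bias vector $\bar v$ was identified by Gürbüzbalaban, Ozdaglar, and Parrilo [6]. The corollary describes the fluctuations around the bias.

## 5 Conclusion

A singular covariance conceals a hierarchy of faster rates. An algebraic test gives the rate of each smooth function, and a triangular system of stochastic differential equations gives its limit. The same hierarchy governs the PR average, whose advantage over the last iterate can reverse in these directions.

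Our results require a finite state space and smooth updates. We do not claim that the exponent $1/4$ is optimal; in the nondegenerate case it is known to improve to $1/2$ [12, 16]. Theorem 2 gives the exact scale and limit, but no rate of approach to that limit.

## Appendix A: Proofs of Lemmas 1–5

### A.1 A Linear $L_p$ Bound

In an inner-product space, if $p\ge2$ and $\mathbb E[\epsilon\mid X]=0$, then [13, Proposition 2.1]
$$\|X+\epsilon\|_{L_p}^2\le\|X\|_{L_p}^2+(p-1)\|\epsilon\|_{L_p}^2 .\tag{9}$$

**Lemma 6.** Let $\tau_j$ and $w_j$ be positive, with $\tau_j\to0$ and $w_j/w_{j+1}=1+\kappa\tau_j+o(\tau_j)$. Let the eigenvalues of $A$ have real part greater than $\kappa$. Suppose an adapted sequence in $L_p$ satisfies
$$X_{j+1}=(I-\tau_jA)X_j+\epsilon_j+\rho_j,$$
where $\epsilon_j$ is a martingale difference, $\|\epsilon_j\|_{L_p}\le C\sqrt{\tau_j}\,w_j$, and $\|\rho_j\|_{L_p}\le C\tau_jw_j$. Then $\|X_j\|_{L_p}=O(w_j)$.

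*Proof.* Choose $\kappa'>\kappa$ and an inner product with $\|I-\tau A\|\le1-\kappa'\tau$ for small $\tau$. By (9), $v_j=\|X_j\|_{L_p}/w_j$ satisfies $v_{j+1}^2\le(1-c\tau_j)v_j^2+C\tau_j(1+v_j)$ for large $j$. Hence $v_j$ is bounded. ∎

### A.2 Proof of Lemma 1

Every product $\mathsf V$ of the operators $\mathsf T_s^{\pm1}$ is a substitution with $\mathsf Vx=x-\gamma F_{\mathsf V}$ and $\mathsf V\gamma\in\gamma+\gamma^2\mathcal R_0$. Composition gives $F_{\mathsf V\mathsf V'}=F_{\mathsf V}+F_{\mathsf V'}$ modulo $\gamma\mathcal R$. Both endpoints of a stationary edge have law $\pi$, so the contributions of $\mathsf G_s^{-1}$ and $\mathsf G_{s'}$ cancel on average. Thus $\sum_e\pi_eF_{\mathsf U_e}=\bar F$ modulo $\gamma\mathcal R$. Also $\mathsf U_e\gamma=\gamma^+$.

Taylor expansion now gives the first assertions, together with
$$\mathsf L=-(Hx)\cdot\nabla-2\bar\gamma\,\gamma\partial_\gamma+\gamma Q(\nabla)+(\text{terms that raise the degree}),$$
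where $Q$ is a quadratic form with constant coefficients.

The term $\gamma Q(\nabla)$ preserves the degree and lowers $|\nu|$. Hence $\mathsf L$ is block triangular on $\mathcal R/\mathfrak m_\rho$. Its eigenvalues are $-\sum_i\nu_i\mu_i-2\bar\gamma\lambda$, where the $\mu_i$ are the eigenvalues of $H$. Those with $\nu=0$ belong to the invariant subspace $\mathcal R_0$ and exceed $-\mu$, since $2\lambda<r_\star$. All others have real part at most $-\mu$. This gives the unique complement. Spectral projections commute with $\mathsf L$ and with the quotient maps, so $\mathsf E$ is well defined and $\mathsf E\mathfrak m_r\subset\mathfrak m_r$.

For $c\in\mathcal R_0$, write $c^+=c(\gamma^+)$. Since $\mathsf U_e$ is multiplicative,
$$\mathsf L(cf)=c^+\mathsf Lf+(\mathsf Lc)f,\qquad\mathsf N_e(cf)=c^+\mathsf N_ef .\tag{10}$$
Work modulo $\mathfrak m_\rho$. On $\mathcal R_0\otimes\ker\mathsf E$, the operator $c\otimes f\mapsto c^+\otimes\mathsf Lf+\mathsf Lc\otimes f$ is triangular in $\deg c$. Its eigenvalues have real part at most $-\mu$. By (10), multiplication intertwines it with $\mathsf L$. Therefore $\mathcal R_0\ker\mathsf E\subset\ker\mathsf E$, which gives $\mathsf E(cf)=c\,\mathsf Ef$. ∎

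### A.3 Proof of Lemma 2

*Part 1.* The first inclusion follows from $\mathsf E\mathsf M\mathfrak m_r\subset\mathfrak m_{r-q(\mathsf M)}$. The next two follow from the definition. By (10), $\mathsf M(cf)$ is a sum of terms $c'\mathsf M'f$ with $\deg c'\ge\deg c$ and $q(\mathsf M')=q(\mathsf M)$. Applying $\mathsf E$ proves the last inclusion.

*Part 2.* By induction on $i$, $\mathsf L^i\mathbf f=(-A)^i\mathbf f$ modulo $\mathcal F_r$. Hence $\mathsf N_e\mathsf L^i\mathbf f\in\mathcal F_{r-1}$. Moreover, $(\mathsf L+A)\mathsf E\mathbf f\in\mathfrak m_r$. If the lowest term $c\gamma^\lambda$ of $\mathsf E\mathbf f$ had $2\lambda<r$, then $(A-2\bar\gamma\lambda I)c=0$. This is impossible because $2\bar\gamma\lambda<\mu$. Now apply (5).

*Part 3.* Assumption 4 gives the claim for $r\le0$ and for $f\in\mathfrak m_r$. Assume the claim at levels $r-1$ and $r-2$. For $f\in\mathcal F_r$, put
$$\tilde f[k]=f[k]+\gamma_k\sum_eh^e(\xi_{k-1})(\mathsf N_ef)[k]=f[k]+O(\gamma_k^{(r+1)/2}).$$
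Write $\mathsf N_{e_k}=\sum_e(\mathbf 1\{e_k=e\}-\pi_e)\mathsf N_e$ and substitute (2) into (4). The increment of $\tilde f$ is then
$$\gamma_k(\mathsf Lf)[k]+\gamma_k\sum_em_k^e(\mathsf N_ef)[k]+\sum_eh^e(\xi_k)\big(\gamma_{k+1}(\mathsf N_ef)[k+1]-\gamma_k(\mathsf N_ef)[k]\big).$$
Applying (4) to $\mathsf N_ef\in\mathcal F_{r-1}$ gives
$$\begin{aligned}\tilde f[k+1]-\tilde f[k]={}&\gamma_k(\mathsf Lf)[k]+\gamma_k\sum_em_k^e(\mathsf N_ef)[k]\\&+\gamma_k^2\sum_eh^e(\xi_k)(\mathsf N_{e_k}\mathsf N_ef)[k]+O(\gamma_k^{(r+3)/2}).\end{aligned}\tag{11}$$
The second term is a martingale difference of size $O(\gamma_k^{(r+1)/2})$. The third is $O(\gamma_k^{1+r/2})$.

Let $\mathbf f$ list a basis of $\mathcal F_r$ modulo $\mathfrak m_r$. Since $\mathsf E\mathcal F_r\subset\mathfrak m_r$, Lemma 1 gives $\mathsf L\mathbf f=-A\mathbf f$ modulo $\mathfrak m_r$, where the eigenvalues of $A$ have real part at least $\mu$. Apply Lemma 6 to (11) with $\tau_k=\gamma_k$, $w_k=\gamma_k^{r/2}$, and $\kappa=r\bar\gamma<\mu$. ∎

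### A.4 Proof of Lemma 3

*The coupling.* We use the following case of [16, Corollary 1]. For a stationary uniformly ergodic chain and a bounded centered function with identity long-run covariance, the normalized sum of $l$ terms is within $C_p/\sqrt l$ of a standard Gaussian in $\mathcal W_p$.

Apply this to the chain $\{e_k\}$, on the range of $\Omega$, which contains every $m_k$. A chain started at any state can be coupled to a stationary one with a geometric meeting time. Hence, for every initial state,
$$\mathcal W_p\Big(\sum_{k=1}^lm_k,\ \mathcal N(0,l\Omega)\Big)\le C_p .\tag{12}$$

Cut time into blocks $[k_j,k_{j+1})$ of length $l_j=\lceil\gamma_{k_j}^{-1/2}\rceil$. Put $\tau_j=t_{k_{j+1}}-t_{k_j}\asymp\gamma_{k_j}^{1/2}$. Let $\mathcal G_j$ be generated by $\mathcal H_{k_j-1}$ and the increments of $B$ before $t_{k_j}$. Let $\Delta B_j$ be the increment of $B$ over $[t_{k_j},t_{k_{j+1}}]$.

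Given $\mathcal G_j$, draw the next block of the chain and the next piece of $B$ from their correct laws, with their sums coupled as in (12). Within the block, $\sqrt{\gamma_k}=\sqrt{\tau_j/l_j}+O(\gamma_k)$. Therefore
$$\mathbb E\Big[\Big|\sum_{k=k_j}^{k_{j+1}-1}\sqrt{\gamma_k}\,m_k-\Delta B_j\Big|^p\ \Big|\ \mathcal G_j\Big]\le C\tau_j^p .\tag{13}$$

*The exponent.* For $r<0$ the lemma is immediate. Assume it at levels $r-1$ and $r-2$. Choose $r'\in(r,r_\star)$ with $r'\le r+\frac12$, such that $(r,r')$ does not meet $\mathbb N_0+2\Lambda$. Then $\mathcal F_{r+}=\mathcal F_{r'}$.

Choose a positive $\delta\le(r'-r)/2$ that does not exceed the exponents at the two lower levels. If $a<1$, also require $\delta\le\alpha$. In the last case of the lemma, $r'=r+\frac12$ and $\delta=\frac14$ are admissible.

*The block recursion.* Put $\eta^r_k(f)=\gamma_k^{-r/2}f[k]$, and define $\tilde\eta_k^r(f)$ likewise from $\tilde f[k]$. Both are $O(1)$, and they differ by $O(\sqrt{\gamma_k})$. Since $(\gamma_k/\gamma_{k+1})^{r/2}=1+r\bar\gamma\gamma_k+O(\gamma_k^{1+\delta})$, equation (11) becomes
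$$\begin{aligned}\tilde\eta^r_{k+1}(f)-\tilde\eta^r_k(f)={}&\gamma_k\eta^r_k((\mathsf L+r\bar\gamma)f)+\sqrt{\gamma_k}\sum_em_k^e\,\eta_k^{r-1}(\mathsf N_ef)\\&+\gamma_k\sum_eh^e(\xi_k)\,\eta_k^{r-2}(\mathsf N_{e_k}\mathsf N_ef)+O(\gamma_k^{1+\delta}).\end{aligned}\tag{14}$$
By (9) and the same identity at each level, every $\eta$ varies by $O(\sqrt{\tau_j})$ within block $j$.

Sum (14) over the block and make three replacements.

- Freeze each $\eta$ at $k_j$. In the martingale term this costs a conditionally centered error $O(\tau_j)$. In the other terms it costs $O(\tau_j^{3/2})$.
- Replace $\sum_k\sqrt{\gamma_k}\,m_k$ by $\Delta B_j$. By (13), this costs a conditionally centered error of $L_p$ norm at most $C\tau_j$.
- Replace the function of $e_k$ in the last sum by its stationary mean. By (2) and (9), this costs $O(\gamma_{k_j}\sqrt{l_j})=O(\tau_j^{3/2})$.

With $w_j=\gamma_{k_j}^\delta$, the increment of $\tilde\eta^r(f)$ over the block is therefore
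$$\tau_j\big[\eta^r_{k_j}((\mathsf L+r\bar\gamma)f)+\eta^{r-2}_{k_j}(\mathsf Cf)\big]+\sum_e\eta^{r-1}_{k_j}(\mathsf N_ef)\Delta B^e_j+\epsilon_j+\rho_j .\tag{15}$$
Here $\mathbb E[\epsilon_j\mid\mathcal G_j]=0$, $\|\epsilon_j\|_{L_p}\le C\tau_j\le C\sqrt{\tau_j}\,w_j$, and $\|\rho_j\|_{L_p}\le C\tau_jw_j$. Freezing the coefficients in (6) shows that $Z$ satisfies (15) with errors of the same kind.

*Comparison.* Let $\mathbf f$ represent a basis of $\ker\mathsf E$ in $\mathcal V_r$. Then $(\mathsf L+r\bar\gamma)\mathbf f=-A\mathbf f$ modulo $\mathcal F_{r'}$. The eigenvalues of $A$ have real part at least $\mu-r\bar\gamma>2\delta\bar\gamma$. By Lemma 2, $\eta_k^r=O(\gamma_k^\delta)$ on $\mathcal F_{r'}$.

Subtract the two versions of (15). By the induction hypothesis, $X_j=\tilde\eta^r_{k_j}(\mathbf f)-Z^r_{t_{k_j}}(\mathbf f)$ satisfies the hypotheses of Lemma 6 with $\kappa=2\delta\bar\gamma$. Hence $\|X_j\|_{L_p}=O(w_j)$. Times inside a block add an error $O(\sqrt{\tau_j})$.

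Finally, each $f\in\mathcal F_r$ is a combination of the entries of $\mathbf f$, an element of $\mathcal F_{r'}$, and possibly $\gamma^{r/2}$. The approximation is exact for the last of these. ∎

### A.5 Proof of Lemma 4

The claim is empty for $r<0$. Assume it at level $r-1$, and let $f\in\mathcal F_r$ satisfy $Z_0^r(f)=0$ almost surely.

*Step 1: sums along the chosen paths agree.* For $g\in\mathcal F_{r-1}$, equation (10) and Lemma 2 give $(\mathsf L+\mathsf N_e)(\gamma g)\in\mathcal F_r$. Hence
$$\mathsf U_e(f+\gamma g)\in f+\gamma\,(g+\mathsf N_ef+\mathcal F_r).$$
Iterate along $p_s$ and use (3). It follows that $\sum_{e\in p_s}\mathsf N_ef$, as an element of $\mathcal V_{r-1}$, does not depend on $s$.

*Step 2: the noise coefficients vanish.* By stationarity and continuity, $Z^r_t(f)=0$ for all $t$. Both the drift and the quadratic variation in (6) therefore vanish. Thus the vector $\zeta(e)=Z_0^{r-1}(\mathsf N_ef)$ satisfies $\zeta^\top\Omega\zeta=0$ almost surely.

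It also satisfies $\sum_e\pi_e\zeta(e)=0$. By (2), these two facts give
$$\zeta(s,s')=h(s)-h(s')\quad\text{on every edge},\qquad h=\sum_e\zeta(e)h^e .$$
The sum of $\zeta$ along $p_s$ is $h(s)-h(o)$. By Step 1, $h$ is constant, so $\zeta=0$. The induction hypothesis gives $\mathsf N_ef=0$ in $\mathcal V_{r-1}$.

*Step 3: conclusion.* Now $\mathsf Cf=0$ in $\mathcal V_{r-2}$, so the vanishing drift gives $Z_0^r(\mathsf Lf)=0$. Repeating the argument shows that $\operatorname{ord}(\mathsf N_e\mathsf L^if)>r-1$ for all $e$ and $i$. By (5) and local finiteness of the set of orders, $\operatorname{ord}(f-\mathsf Ef)>r$. Hence $f$ lies in the range of $\mathsf E$ on $\mathcal V_r$. On that range $Z_0^r$ is injective by definition, so $f=0$ in $\mathcal V_r$. ∎

### A.6 Proof of Lemma 5

We remove the residual one degree at a time. Let $\rho=(\rho_s)$ be its lowest homogeneous part, of degree $q$. Let $\phi$ solve $\phi-P\phi=-PF(0,\cdot,0)$. For $u\in\mathcal R$ homogeneous of degree $q$, consider
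$$g_s=\gamma^{-1}u+\phi(s)\cdot\nabla u .$$
The choice of $\phi$ cancels the terms of degree $q-1$ in $g-\mathsf Kg$. Since $\alpha>0$, replacing $\gamma$ by $\gamma^+$ affects only degrees above $q$. The $\pi$-average of the terms of degree $q$ is
$$(Hx)\cdot\nabla u+\gamma Q'(\nabla)u,$$
where $Q'$ is a quadratic form with constant coefficients.

This operator is triangular in $|\nu|$, with invertible diagonal blocks for $\nu\neq0$. We can therefore choose $u$ and $c\in\mathcal R_0$ so that the degree-$q$ part of $\rho-c-(g-\mathsf Kg)$ has $\pi$-mean zero. This part equals $g'-Pg'$ for a family $g'$ of degree $q$. Adding $g'$ to $g$ leaves a residual of higher degree.

Summing over the degrees gives a formal solution. It has the form $\gamma^{-1}u+g_s''$ with $u,g_s''\in\mathcal R$, so $\Delta_e\in\mathcal R$. Finally, subtract $\gamma^{-1}\mathsf E(\gamma g_o)$ from every $g_s$. This changes $c$ by an element of $\mathcal R_0$ and leaves $\Delta_e$ unchanged. ∎

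## Appendix B: Supplement to Section 3

### B.1 Last Iterate

**Proof of Theorem 1.** Up to truncation, $\psi_n=b(\gamma_n)+f_{\xi_{n-1}}[n]$. Lemma 2 gives part 2.

For part 1, use the coupling of Lemma 3 and choose $j$ with $k_{j+1}\le n<k_{j+2}$. For every $s$,
$$\big\|\gamma_n^{-r/2}f_s[n]-Z^r_{t_{k_j}}(f_s)\big\|_{L_p}=O(\gamma_n^\delta).$$
Given $\mathcal G_j$, the law of $\xi_{n-1}$ is within $Ce^{-cl_j}$ of $\pi$ in total variation. So $\xi_{n-1}$ can be replaced, at negligible $L_p$ cost, by a variable with law $\pi$ independent of $\mathcal G_j$. The omitted terms of $b$ have degree at least $r+2\delta$. This proves the bound.

Suppose $Z$ were constant. By (6), each process $Z^r(f_s)$ would have zero drift and zero quadratic variation. The argument of Appendix A.5 would then give $f_s=\mathsf Ef_s$ in $\mathcal V_r$. Since $\mathsf Ef_o=0$, the constant would be $0$. Lemma 4 would give $\operatorname{ord}f_s>r$ for all $s$, a contradiction. ∎

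**Proof of Proposition 2.** *Part 1.* Choose bases in (6). For even $j\ge2$, the constant coordinate at level $j$ can be written as the stationary solution of $dZ=(-Z+1)dt$, with the $1$ supplied by level $j-2$. This gives (8).

Conversely, given (8), let $\xi_k$ be i.i.d. vectors of independent fair signs. Put $x^{(0)}=1$, $x^{(-1)}=0$, and
$$x^{(j)}_{k+1}=x_k^{(j)}-\gamma_k\Big[(A_j+j\bar\gamma I)x_k^{(j)}-\gamma_kC_jx_k^{(j-2)}-\sum_i\xi_k^iN_{ji}x_k^{(j-1)}\Big].$$
For large $\gamma_1$ we have $r<r_\star$, and Proposition 1 applies. Lemma 2 gives $x^{(j)}\in\mathcal F_j$ by induction. Lemma 3 and stationarity give $Z^j(\gamma f)=Z^{j-2}(f)$. Thus the processes $Z^j(x^{(j)})$ solve (8). Append an independent copy of $S$ to each observation and take $\psi=\theta_S^\top x^{(r)}$.

*Part 2.* A variable whose highest nonzero chaos has order $q\ge1$ satisfies $\mathbb P(|X|>t)\ge\exp(-Ct^{2/q})$ for large $t$ [10, Theorem 6.12]. If $Z$ were Gaussian, each $Z_0^r(f_s)$ would have chaos order at most one. For even $r$ it would then be constant. So $Z$ would take finitely many values, which is impossible for a nonconstant Gaussian.

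*Part 3.* With i.i.d. fair signs $\xi_k$ and $r\bar\gamma<1$, take
$$F=\big(x(1)-\xi,\ x(2)-\tfrac12\sin^rx(1)\big).$$
Proposition 1 applies, and Lemma 2 gives $x(2)\in\mathcal F_r$. Let $Y=Z^1(x(1))$. By Lemma 3, $Z^r(x(1)^r)=Y^r$. Then (6) gives $Z_0^r(x(2))=\frac12\int_{-\infty}^0e^{(1-r\bar\gamma)t}Y_t^r\,dt$, which is nonconstant. ∎

### B.2 Polyak–Ruppert Average

**Proof of Theorem 2.** Let $G_k$ be the truncated value of $g_{\xi_{k-1}}$ at $(x_k,\gamma_k)$. Put $M_k=G_{k+1}-\mathbb E[G_{k+1}\mid\mathcal H_{k-1}]$ and $c_n=\sum_{k=\bar n_0+1}^nc(\gamma_k)$. Up to an arbitrarily high power of $1/n$, Lemma 5 gives
$$\Psi_n-c_n=G_{\bar n_0+1}-G_{n+1}+\sum_{k=\bar n_0+1}^nM_k,\qquad M_k=f_{e_k}[k],$$
where $f_{(s,s')}=\mathsf G_s^{-1}\Delta_{(s,s')}$. By Lemma 2, all three terms are negligible if $r_1=\infty$, and the last is negligible if $r_2=\infty$.

Let $r_1<\infty$. The proof of Theorem 1 shows that $G_{n+1}/\sigma_n\to Z$ in law and that $Z$ is nonconstant. Since $\gamma_{\bar n_0}/\gamma_n\to2^a$, we also have $G_{\bar n_0+1}/\sigma_n\to2^{ar_1/2}Z'$.

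Let $r_2<\infty$. In $\sum_k\mathbb E[M_k^2\mid\mathcal H_{k-1}]$, use Lemma 3 to replace $\eta_k^{r_2}$ by $Z^{r_2}$ at the start of its block. Then average the state of the chain over each block, using (2). The process $Z^{r_2}$ is ergodic, being a stationary functional of Brownian increments, and $t_n-t_{\bar n_0}\to\infty$. Apply the ergodic theorem on subintervals where $\gamma_k/\gamma_n$ is nearly constant. This gives, in probability,
$$\frac1{\sigma_n'^2}\sum_k\mathbb E[M_k^2\mid\mathcal H_{k-1}]\to v^2:=\int_{1/2}^1u^{-ar_2}du\ \sum_e\pi_e\,\mathbb E\,Z_0^{r_2}(f_e)^2 .$$
By Lemma 4, $v>0$. Fourth moments give Lyapunov's condition. The martingale CLT [7, Corollary 3.1] now yields $\sum_kM_k/\sigma_n'\to vz$.

It remains to prove independence. The hypotheses of that CLT persist after conditioning on events in $\mathcal H_{\bar n_0}$ whose probabilities are bounded below. Hence $z$ is independent of $Z'$.

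Next choose a block endpoint $k_i$ with $n-k_i=o(n)$ and $(n-k_i)\gamma_n\to\infty$. Deleting the terms $k\ge k_i$ changes the martingale by $o(\sigma_n')$ in $L_2$. By stationarity and martingale convergence, each $Z_t(f)$ is within $o(1)$ in $L_2$ of a function of the increments of $B$ on $[t-T,t]$, as $T\to\infty$. The coupling in the proof of Theorem 1 therefore places $G_{n+1}/\sigma_n$ within $o(1)$ of a variable independent of $\mathcal G_i$. So $Z$ is independent of $(Z',z)$.

By Lemma 2 and (9), the three normalized terms are bounded in every $L_p$. Their joint convergence therefore holds in every $\mathcal W_p$. ∎

**Proof of Proposition 3.** *Part 1.* The first step of Appendix A.6 takes $u=\vartheta^\top x$. Hence $r_1=-1$ and $Z\sim\mathcal N(0,\vartheta^\top\Sigma\vartheta)$.

The degree-zero part of $\Delta_e$ is the Poisson martingale increment of $-\vartheta^\top F(0,\cdot,0)$. Its variance is $\vartheta^\top\Gamma\vartheta=0$, so it vanishes. The residual after the first step has degree at least $\min\{2,1+2\alpha\}$. Hence $r_2\ge\min\{1,2\alpha\}$, and
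$$\sigma_n'/\sigma_n=O\big(\sqrt n\,\gamma_n+(n\gamma_n)^{-1/2}\big)\to0 .$$
Apply Theorem 2 and divide by $n-\bar n_0$.

*Part 2.* With i.i.d. fair signs and small $\epsilon>0$, take
$$F=\big(x(1)-\xi,\ -x(3),\ x(2)+x(3)-\epsilon\sin^2x(1)\big).$$
Proposition 1 applies, and Lemma 2 gives $x(2),x(3)\in\mathcal F_2$. By (6), $Z^2(x(2))$ is a nonzero linear filter of $Z^1(x(1))^2$, so its second chaos is nonzero.

Since $x_k(3)=(x_{k+1}(2)-x_k(2))/\gamma_k$, summation by parts gives
$$\sum_{k=\bar n_0+1}^nx_k(3)=\frac{x_{n+1}(2)}{\gamma_n}-\frac{x_{\bar n_0+1}(2)}{\gamma_{\bar n_0}}-\sum_{k=\bar n_0+1}^n\frac{a+o(1)}k\,\frac{x_k(2)}{\gamma_k}.$$
The last sum tends to a constant, by Lemma 3 and ergodicity. The first two terms are asymptotically independent, as in the preceding proof. Their limiting difference has a nonzero second chaos and is not Gaussian. ∎

## Appendix C: Supplement to Sections 2 and 4

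**Proof of Proposition 1.** We follow the argument given for linear fields in [12]. Let $\Phi(x,\cdot)$ be the centered Poisson solution for $F(x,\cdot,0)-\bar F(x)$. It is Lipschitz in $x$. The corrected iterate $\tilde x_k=x_k-\gamma_k(P\Phi)(x_k,\xi_{k-1})$ satisfies
$$\tilde x_{k+1}=\tilde x_k-\gamma_k\bar F(\tilde x_k)+\gamma_k\epsilon_k+\gamma_k^2\rho_k .$$
Here $\epsilon_k$ is a martingale difference, and $|\epsilon_k|+|\rho_k|\le C(1+|\tilde x_k|)$ for large $k$. By (9), $v_k=\|\tilde x_k\|^2_{L_p}$ satisfies $v_{k+1}\le(1-2\mu'\gamma_k+C\gamma_k^2)v_k+C\gamma_k^2$. Since $\mu'>\bar\gamma$, we obtain $v_k=O(\gamma_k)$. ∎

**Proof of Corollary 1.** Linear functions form an $\mathsf L$-invariant subspace of $\ker\mathsf E$, and
$$\mathsf N_{(s',s)}\mathsf L^i(\theta^\top x)=\pm\theta^\top H^i\big((A_s-H)x+b_s\big).$$
By (5) and induction, for $j<r\le j+1$ we have $\theta^\top x\in\mathcal F_r$ exactly when $\theta\perp R_j$. So the given direction has order $j$. Since $\mathsf C=0$, induction in (7) places its limit in the $j$th chaos.

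For the average, the equation of Lemma 5 is solved by $c=0$ and $g=\gamma^{-1}\theta^\top J(\gamma)x$, where
$$\gamma^{-1}J(\gamma)-(\gamma^+)^{-1}J(\gamma^+)(I-\gamma H)=I .$$
Solving degree by degree gives $J(0)=H^{-1}$, and every coefficient of $J$ is a polynomial in $H$. Each $R_i$ is invariant under $H$ and $H^{-1}$. Lemma 2 therefore gives $\operatorname{ord}(\gamma g)=j$, so $r_1=j-2$. Theorem 2 gives the lower bound. ∎

**Proof of Corollary 2.** The stationary law of $S_k$ is $(\frac35,\frac15,\frac15)$. With $\chi_k=\mathbf 1\{S_k=1\}-\mathbf 1\{S_k=2\}$, the update gives
$$u_{k+1}=u_k+\gamma_k\big(\chi_kw_k-\tfrac12|\chi_k|u_k\big).\tag{16}$$
Use Lemmas 1–3 with every $\mathsf G_s=I$. Then $\mathsf Lu=-u/5$ and $\mathsf N_eu\in\mathfrak m_1$, so $u\in\mathcal F_2$. In $\mathcal V_1$ we have $\mathsf N_eu=\chi_ew$, where $\chi_e$ is the value of $\chi_k$ when $e_k=e$.

The noise at the root is a nonzero martingale difference in coordinate $0$, so $Y\ne0$. This noise is even under the exchange of states $1$ and $2$, while $\chi$ is odd. Consequently $\mathsf Cu=0$ in $\mathcal V_0$, and $B^\chi=\sum_e\chi_eB^e$ is independent of $Y$. The variance of $B^\chi$ is $\frac25$ per unit time, because the $\chi_k$ are uncorrelated.

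Equation (7) gives $Z_0^2(u)=\int_{-\infty}^0e^{(1/5-2\bar\gamma)t}Y_t\,dB^\chi_t$. This is a nonzero element of the second chaos and has the stated law. Since $r_\star>\frac52$, Lemma 3 gives the rate.

For the average, divide (16) by $\gamma_k$ and sum over the window. Since $u_k=O(\gamma_k)$ and $u_{k+1}-u_k=O(\gamma_k^{3/2})$, summation by parts and (2) give
$$\tfrac15\sum_ku_k=\sum_k\chi_kw_k+O\big(1+\sqrt n\,\gamma_n+n\gamma_n^{3/2}\big).$$
Given $x_1$ and the states before time $k$, the mean of $\chi_kw_k$ is $\frac13\beta^2\gamma_{k-1}u_{k-1}\mathbf 1\{S_{k-1}=0\}=O(\gamma_k^2)$. Also $\mathbb E\chi_k^2w_k^2\asymp\gamma_k$, by Theorem 1. Hence $\|\sum_k\chi_kw_k\|_{L_2}\asymp\sqrt{n\gamma_n}$, which dominates the remainder when $a>\frac12$. ∎

**Proof of Corollary 3.** An epoch with permutation $\sigma$ has the form (1), and Proposition 1 applies. The epoch sends $x$ to $x-\gamma\bar F(x)+\gamma^2v_\sigma$, up to terms divisible by $\gamma^2x$ or $\gamma^3$, where
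$$v_\sigma=\frac1{N^2}\sum_{i<j}H_{\sigma(j)}g_{\sigma(i)}=\bar v+\frac1{2N^2}\sum_{i<j}\varepsilon_{ij}\omega_{ij}.$$
Here $\varepsilon_{ij}=1$ if $i$ precedes $j$, and $\varepsilon_{ij}=-1$ otherwise. Disjoint pairs give independent signs, and $\mathbb E\varepsilon_{ij}\varepsilon_{il}=\frac13$ for distinct $i,j,l$. Since $\sum_j\omega_{ij}=NHg_i$, we obtain $\operatorname{Cov}(v_\sigma)=\Gamma_3$.

By Lemma 2, $x\in\mathcal F_2$, so $x_k=O(\gamma_k)$. The series $\mathsf Lx+Hx-\gamma\bar v$ therefore evaluates to $O(\gamma_k^2)$. By Lemmas 3 and 4, it lies in $\mathcal F_{3+}$. Applying $\mathsf E$ gives $\mathsf Ex=\gamma(H-2\bar\gamma I)^{-1}\bar v$ modulo $\mathfrak m_4$.

For $f=x-\mathsf Ex$, it follows that $\mathsf Lf=-Hf$ modulo $\mathcal F_{3+}$. Also $\mathsf N_\sigma f=\gamma(v_\sigma-\bar v)$ modulo $\mathfrak m_3$. Lemma 2 gives $f\in\mathcal F_3$. By (6), $Z^3(f)$ is an Ornstein–Uhlenbeck process with drift matrix $H-3\bar\gamma I$ and noise covariance $\Gamma_3$. Since $r_\star>\frac72$, Lemma 3 gives the rate. ∎
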